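# A Sharp Degeneracy Threshold for Spurious Minima of the Unregularised Gated Gradient Model on Generic Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Net payments between accounts form a flow on a graph, and the gated gradient model learns account representations by fitting this flow with $K$ gated potentials per node. Its training loss is non-convex, and optimisers have been reported to stall. We ask how large $K$ must be to rule out spurious local minima, for logistic gates and the unregularised Student-t or squared loss. For almost every flow, every second-order critical point reproduces all edges outside the $(K+1)$-core exactly. Hence no spurious minima remain once $K$ reaches the degeneracy of the graph. As a bound in terms of degeneracy, this is sharp. For each $K\ge2$ we construct a graph of degeneracy $K+1$ on which an open set of flows has attracting spurious minima, although dimension $\lceil (K+1)/2\rceil$ already represents every flow. If no flow may be excluded, then $K$ equal to the maximum degree suffices, and a dimension linear in the number of nodes can be necessary on planar graphs of degeneracy two.

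## 1. Introduction

A payment network can be sparse overall and still contain exchanges and merchants with a very large number of counterparties. A guarantee for learning on such a network is most useful when it depends on neither the size of the network nor its largest degree.

The gated gradient model of (Ceylan et al., 2021) describes each account by $K$ potentials and $K$ gate parameters. Its authors show that $K=2\Delta(G)$, twice the maximum degree, suffices to approximate any flow when the class of gates is rich enough. They also report that training with logistic gates tended to stall at high loss, which they treat by careful initialisation. An approximation theorem does not say whether local search can reach the parameters it provides. This leaves a basic question: at what dimension do the bad local minima disappear?

In this work, we answer that question for the loss without regularisation. We prove 1) that $K\ge\Delta(G)$ excludes spurious minima for every flow, 2) that $K$ at least the degeneracy excludes them for almost every flow, 3) that for every degeneracy of at least three, one dimension fewer fails on some graph for an open set of flows, and 4) that exceptional flows can require a dimension linear in $\Delta(G)$ even at degeneracy two. In the third result the model has about twice the dimension that suffices for an exact fit, so the failure is purely one of optimisation.

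## 2. Background

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m$ edges. Its *$d$-core* is its largest subgraph of minimum degree at least $d$. The *degeneracy* $\kappa(G)$ is the largest $d$ with a non-empty $d$-core. Equivalently, it is the least $d$ such that the nodes can be ordered with at most $d$ earlier neighbours each. A flow $y\in\mathbb R^E$ obeys the convention $y^{(ji)}=-y^{(ij)}$.

Node $i$ has parameters $x^{(i)}=(u^{(i)},z^{(i)})\in\mathbb R^{2K}$, and we say that it is *placed at* $x^{(i)}$. The vector of all parameters is $X$. With $\sigma(t)=1/(1+e^{-t})$, the model is

$$f^{(ij)}=\phi(x^{(i)},x^{(j)}),\qquad \phi(x,\bar x)=\sum_{k=1}^K\sigma(u_k+\bar u_k)(\bar z_k-z_k).\tag{1}$$

Adding one vector to all $z^{(i)}$ leaves $f$ unchanged. We call this a *translation*.

The loss is $L(X)=\sum_{e\in E}\ell(y^{(e)},f^{(e)}(X))$. Here $\ell$ is either the squared error or, up to a constant factor, the multi-scale Student-t loss of (Ceylan et al., 2021),

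$$\ell(y,f)=\log\left(1+\frac{(y-f)^2}{\nu\max(|y|,\tau)}\right),$$

with fixed $\nu,\tau>0$. Primes on $\ell$ denote derivatives in $f$. Both losses are analytic in $f$, and $\ell,\ell',\ell''$ are jointly continuous. Moreover $\ell(y,y)=0$, $\ell''(y,y)>0$, and $\ell'(y,f)$ has the sign of $f-y$.

Let $J$ be the Jacobian of $f$, let $\omega^{(e)}=\ell'(y^{(e)},f^{(e)})$, and let $D$ be the diagonal matrix of the values $\ell''(y^{(e)},f^{(e)})$. Then

$$\nabla L=J^T\omega,\qquad \nabla^2L=J^TDJ+Q_\omega,\qquad Q_\omega=\sum_e\omega^{(e)}\nabla^2f^{(e)}.\tag{2}$$

A *second-order critical point* (SOCP) has $\nabla L=0$ and $\nabla^2L\succeq0$. Every local minimum is an SOCP, and a local minimum is *spurious* if it is not global. An edge is *fitted* if $f^{(e)}=y^{(e)}$, or equivalently $\omega^{(e)}=0$. An *exact fit* fits all edges. "Almost every" refers to Lebesgue measure.

## 3. Related Works

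### 3.1. Low-Rank Factorisation

We know of no earlier landscape theorem for Eq. (1). The closest results concern rank-$K$ factorisations of semidefinite programs with $m$ constraints. For generic costs, (Boumal et al., 2020) and (Cifuentes, 2021) exclude non-optimal SOCPs when $K(K+1)/2>m$. This is essentially optimal in terms of $m$ (Waldspurger & Waters, 2020). For exceptional costs, spurious minima persist up to rank $n/2$ (O'Carroll et al., 2022). In matrix completion, (Yalcin et al., 2022) obtain spurious minima at the true rank by perturbing non-degenerate minima.

Our results show a similar division between generic and exceptional data, but the threshold does not grow with the amount of data. Since $m\ge\kappa(\kappa+1)/2$, the condition $K\ge\kappa(G)$ is never more demanding than $K(K+1)/2>m$, and on planar graphs it holds for $K=5$. The use of a kernel direction in Theorem 1 is adapted from (Burer & Monteiro, 2005; Journée et al., 2010).

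### 3.2. Wide Networks and Generic Data

Zero training error at differentiable local minima of wide networks, for almost all data and dropout-like noise, was shown by (Soudry & Carmon, 2016). Descent paths that make the features full rank and then move a linear layer appear in (Venturi et al., 2019), and we use that idea in Theorem 2(c). Applying Sard's theorem to optimality conditions is classical (Spingarn & Rockafellar, 1979). Here it is used to delete fitted observations from the Hessian.

### 3.3. Completion and Rigidity

Cores are known to bound the rank at which matrix completions exist (Gross & Sullivant, 2018; Bernstein et al., 2020), and Lemma 2 is the same elimination argument. Our subject is instead the set of all critical points. The construction in Sec. 6 uses prestress stability (Connelly & Whiteley, 1996), in which an equilibrium stress has positive energy on every non-trivial infinitesimal motion.

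## 4. Critical Points for Arbitrary Flows

The model is linear in the potentials, while the gradient with respect to a gate parameter depends on the neighbouring potentials. This gives a local obstruction to unfitted edges.

**Theorem 1.** *For every graph, flow and dimension $K$, an SOCP fits all edges incident to a node of degree at most $K$. In particular, every SOCP is an exact fit if $K\ge\Delta(G)$.*

*Proof.* Let node $i$ have degree $d\le K$, and suppose that $\omega^{(ij)}\ne0$ for a neighbour $j$. Let $A$ be the $d\times K$ matrix with entries $A_{lk}=\sigma(u^{(i)}_k+u^{(l)}_k)$, where $l$ runs over the neighbours of $i$. Stationarity in $z^{(i)}$ gives $\sum_l\omega^{(il)}A_{lk}=0$ for all $k$. Hence $\operatorname{rank}A<d\le K$, and $A\zeta=0$ for some $\zeta\neq0$.

Let $\xi$ be the direction that changes $z^{(i)}$ by $\zeta$ and nothing else. Both $f$ and $\omega$ are constant along $X+t\xi$, so $\xi^T\nabla^2L\,\xi=0$. The Hessian is positive semidefinite, so $\nabla^2L\,\xi=0$. However,

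$$\frac{\partial L}{\partial u^{(j)}_k}=\sum_{l:\,lj\in E}\omega^{(lj)}\sigma'(u^{(l)}_k+u^{(j)}_k)(z^{(j)}_k-z^{(l)}_k)$$

has derivative $-\omega^{(ij)}\sigma'(u^{(i)}_k+u^{(j)}_k)\zeta_k$ along $\xi$. This is non-zero for some $k$, a contradiction. □

One would like to remove the low-degree nodes and repeat the argument. The difficulty is that fitted edges still add curvature through $J^TDJ$, and can therefore block descent directions. Sec. 7 shows that this really happens.

## 5. Critical Points for Generic Flows

For almost all data, fitted observations cannot block descent in this way. The next lemma holds for any smooth model.

**Lemma 1.** *Let $f:\mathbb R^N\to\mathbb R^E$ be $C^\infty$. For almost every $y$, every SOCP $X$ of $L$ is also an SOCP of $L_R=\sum_{e\in R}\ell(y^{(e)},f^{(e)})$, where $R$ is the set of indices not fitted at $X$.*

*Proof.* Fix a partition $E=R\sqcup F$. We may assume that both parts are non-empty. At a point whose unfitted set is $R$, Eq. (2) gives

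$$\nabla L=\nabla L_R,\qquad\nabla^2L=\nabla^2L_R+J_F^TD_FJ_F.\tag{3}$$

The pairs $(y,X)$ violating the lemma with this $R$ form the intersection of a closed set and an open set. Their projection to $y$ is thus a countable union of compact sets, and is measurable. By Fubini's theorem, it suffices to fix $y_R$ and prove the claim for almost every $y_F$.

The function $L_R$ is now fixed. For $I\subseteq\{1,\dots,N\}$, let $M_I$ be the set where the functions $\partial_iL_R$, $i\in I$, vanish and have linearly independent gradients. Each $M_I$ is a smooth submanifold that does not depend on $y_F$. The critical values of a $C^\infty$ map form a null set (Sard, 1942). Hence almost every $y_F$ is a regular value of all the restrictions $f_F|_{M_I}$.

Take such a $y_F$ and an SOCP $X$ with unfitted set $R$. Put $H=\nabla^2L_R(X)$, and let $I$ index a basis of its rows. Since $\nabla L_R(X)=0$, the point $X$ lies in $M_I$, and the tangent space there is $\ker H$. Since $f_F(X)=y_F$ is a regular value, $J_F(\ker H)=\mathbb R^F$.

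Given any $\xi$, we can therefore choose $\eta\in\ker H$ with $J_F(\xi+\eta)=0$. By Eq. (3),

$$\xi^TH\xi=(\xi+\eta)^TH(\xi+\eta)=(\xi+\eta)^T\nabla^2L\,(\xi+\eta)\ge0.\qquad\square$$

**Lemma 2.** *If $K\ge\kappa(G)$, then for almost all gate parameters the linear map from potentials to flows is onto $\mathbb R^E$.*

*Proof.* Order the nodes with at most $K$ earlier neighbours each, and group the edges by their later endpoint. The matrix of the map is block triangular. Up to sign, the diagonal block of node $i$ is $[\sigma(u^{(i)}_k+u^{(l)}_k)]_{l,k}$, with $l$ running over the earlier neighbours. These entries can be given arbitrary values in $(0,1)$, so a maximal minor is a non-zero analytic function of the gate parameters. Thus all diagonal blocks have full row rank almost everywhere. □

**Theorem 2.** *Fix $G$, $K$ and the loss. The following holds for almost every flow.*

*(a) At every SOCP, each node has either no unfitted edges or at least $K+1$. In particular, all edges outside the $(K+1)$-core are fitted.*

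*If also $K\ge\kappa(G)$, then:*

*(b) Every SOCP is an exact fit.*

*(c) Every point of positive loss is joined to an exact fit by at most two line segments, along which the loss strictly decreases.*

*(d) For almost every initial point, the solution of $\dot X=-\nabla L(X)$ is either unbounded or converges to an exact fit.*

*Proof.* By Lemma 1, an SOCP with unfitted set $R$ is an SOCP for the graph $(V,R)$, in which no edge is fitted. Theorem 1 applied to this graph gives (a). The $(K+1)$-core is empty when $K\ge\kappa(G)$, which gives (b).

For (c), a point of positive loss has either a non-zero gradient, or zero gradient and a direction of negative curvature. In both cases, the endpoints of strictly descending segments from that point contain a non-empty open set. Choose an endpoint whose gates satisfy Lemma 2. Then keep the gates fixed and move the potentials linearly to an exact fit. This multiplies $f-y$ by $1-t$ for $t\in[0,1]$, so the loss strictly decreases unless it is already zero.

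For (d), we use two known facts:

- A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984).
- Let $T$ be a $C^1$ self-map of $\mathbb R^N$ with everywhere invertible derivative. The points whose iterates converge to a fixed point at which $DT$ has an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

Solutions exist for all positive times because $\int\|\dot X\|^2dt\le L(X(0))$. Their time-one map has invertible derivative, equal to $\exp(-\nabla^2L)$ at critical points. Outside a null set of initial points, bounded trajectories therefore converge to SOCPs, and (b) applies. □

### 5.1. Interpretation and Scope

If a network grows by joining each new account to at most $d$ existing accounts, then $K=d$ suffices for almost every flow, however large the hubs become. On any graph, the degeneracy is within a factor of four of the dimension needed merely to represent flows. Indeed, a $\kappa$-core on $n'$ nodes has at least $\kappa n'/2$ edges and fewer than $2Kn'$ parameters modulo translations.

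Part (a) also limits the robustness of the Student-t loss. For generic data, an outlying payment outside the $(K+1)$-core is reproduced exactly at every local minimum. The parameter $\nu$ is set from the data in (Ceylan et al., 2021). Theorem 2 covers this choice if $\nu$ is rounded to a rational number, since a countable union of null sets is null.

The absence of regularisation matters. For a non-zero uniform circulation on a triangle, $\nabla L(0)=0$. Adding positive L1 penalties on $u$ and $z$ makes the origin a strict local minimum for all nearby flows. For $K\ge2$ and small penalties it is spurious, by Lemma 2.

Finally, Theorem 1 and Theorem 2(a,b) also hold for $f^{(ij)}=x^{(i)}\cdot x^{(j)}$ with $x^{(i)}\in\mathbb R^K$, which is factorised completion from off-diagonal entries. At a critical point, an unfitted edge $ij$ at a node $i$ of degree at most $K$ makes the vectors of its neighbours dependent. Some $\zeta\ne0$ is then orthogonal to all of them. Moving $x^{(i)}$ along $\zeta$ preserves $f$ but changes the gradient at $j$ at rate $\omega^{(ij)}\zeta$, and the proofs conclude as before.

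## 6. Spurious Minima Below the Degeneracy

We now show that the bound $K\ge\kappa(G)$ cannot be lowered by one, even for graphs on which the model represents every flow.

**Theorem 3.** *For every $K\ge2$ there is a connected graph $G_K$ of degeneracy $K+1$ with the following properties.*

*(a) Every flow on $G_K$ has an exact fit in dimension $\lceil(K+1)/2\rceil$, and hence in dimension $K$.*

*(b) For a non-empty open set of flows, the loss in dimension $K$ has a local minimum of positive value. Its Hessian is positive definite on the orthogonal complement of the translations, and the translates of this minimum attract an open set of initial points under $\dot X=-\nabla L$.*

The construction uses nodes of degree $K+1$, called *locks*, which cannot reduce their own error and which hold the other nodes in place. We first prepare two ingredients.

### 6.1. A Rigid Set of Points

Write $g(x,\bar x)=\nabla_x\phi(x,\bar x)$. Its $u_k$-entry is $\sigma'(u_k+\bar u_k)(\bar z_k-z_k)$ and its $z_k$-entry is $-\sigma(u_k+\bar u_k)$. A *flex* is a vector $\xi\in\ker J$, with components $\xi^{(i)}=(\dot u^{(i)},\dot z^{(i)})$. Equivalently,

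$$g(x^{(i)},x^{(j)})\cdot\xi^{(i)}=g(x^{(j)},x^{(i)})\cdot\xi^{(j)}\qquad\text{for all }ij\in E.\tag{4}$$

Let $P\subset\mathbb R^{2K}$ consist of the origin and the $2K$ unit coordinate vectors.

**Lemma 3.** *For every $x$, the vectors $g(x,q)-g(x,0)$, $q\in P\setminus\{0\}$, form a basis of $\mathbb R^{2K}$.*

*Proof.* If $q$ is the $z_k$ unit vector, the difference is $\sigma'(u_k)$ times the $u_k$ unit vector. If $q$ is the $u_k$ unit vector, the difference is supported on the coordinates $u_k,z_k$, and its $z_k$-entry is $\sigma(u_k)-\sigma(u_k+1)\neq0$. □

**Lemma 4.** *Every finite subset of $\mathbb R^{2K}$ lies in a finite set $\Omega$ such that all flexes of the complete graph placed on $\Omega$ are translations.*

*Proof.* Consider finite sets containing both $P$ and the given set. By Lemma 3 and Eq. (4), a flex on such a set is determined by its values on $P$. Choose $\Omega$ among them with a flex space of least dimension. Each flex on $\Omega$ then extends uniquely to every larger finite set. It therefore extends to a field $\xi(x)=(\dot u(x),\dot z(x))$ on $\mathbb R^{2K}$ satisfying Eq. (4) for all pairs of points.

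Put $a_k=e^{-u_k}$. By Lemma 3 and Cramer's rule, $\xi$ is a rational function of $(a,z)$. Eq. (4) becomes an identity of rational functions,

$$\sum_k\left[\frac{\dot z_k(\bar x)-\dot z_k(x)}{1+a_k\bar a_k}+\frac{a_k\bar a_k(\bar z_k-z_k)\big(\dot u_k(x)+\dot u_k(\bar x)\big)}{(1+a_k\bar a_k)^2}\right]=0.\tag{5}$$

The irreducible polynomial $1+a_k\bar a_k$ involves both points, so it divides no denominator of $\xi(x)$ or $\xi(\bar x)$. Multiply Eq. (5) by its square and set $\bar a_k=-1/a_k$. This gives $\dot u_k(x)+\dot u_k(\bar x)=0$ on that hypersurface. All other coordinates of the two points are independent there, so $\dot u_k(x)=\alpha_k(a_k)$ for a rational function $\alpha_k$.

It follows that $(\alpha_k(a_k)+\alpha_k(\bar a_k))/(1+a_k\bar a_k)$ has no pole along the hypersurface. Multiplying Eq. (5) by $1+a_k\bar a_k$ and restricting again gives

$$\dot z_k(\bar x)-\dot z_k(x)=\beta_k(a_k)(\bar z_k-z_k)$$

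there, for a rational function $\beta_k$. The same separation of variables yields $\dot z_k(x)=\beta_k(a_k)z_k+\gamma_k(a_k)$.

The $k$th term of Eq. (5) now involves only coordinates with index $k$, and it vanishes when the two points agree in those coordinates. Hence each term vanishes identically. Drop the index and compare the coefficients of $1$, $z$ and $\bar z$:

$$\gamma(a)=\gamma(\bar a),\qquad\beta(a)=\beta(\bar a)=-\frac{a\bar a\,(\alpha(a)+\alpha(\bar a))}{1+a\bar a}.$$

Thus $\beta$ and $\gamma$ are constant, and $\alpha(a)+\alpha(\bar a)=-\beta(1+1/(a\bar a))$. Applying $\partial_a\partial_{\bar a}$ gives $\beta=0$, and then $\alpha=0$. □

### 6.2. The Gates of a Lock

Define a matrix $S$ with rows $0,\dots,K$ and columns $1,\dots,K$, and a vector $\lambda$, by

$$S_{0k}=\frac{K+3}{4(K+1)},\quad\lambda_0=-\frac{(K+1)^2}{K+3},\qquad S_{ik}=\frac{1+\delta_{ik}}4,\quad\lambda_i=1\quad(1\le i\le K).$$

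Define $\theta_i\in\mathbb R^K$ by $\sigma(\theta_{ik})=S_{ik}$. These vectors are distinct for $K\ge2$. Put $S'_{ik}=\sigma'(\theta_{ik})$ and $S''_{ik}=\sigma''(\theta_{ik})$. For each column $k$,

$$\sum_i\lambda_i(4S_{ik})^r=K-1+2^r-\frac{(K+3)^{r-1}}{(K+1)^{r-2}}.$$

This equals $0$ for $r=1,2$ and $2(K-1)/(K+1)$ for $r=3$. Since $\sigma'=\sigma-\sigma^2$ and $\sigma''=\sigma-3\sigma^2+2\sigma^3$, we obtain

$$\lambda^TS=\lambda^TS'=0,\qquad\lambda^TS''=h\mathbf 1^T,\qquad h=\frac{K-1}{16(K+1)}>0.\tag{6}$$

The last $K$ rows of $S$ and $S'$ are $(I+\mathbf 1\mathbf 1^T)/4$ and $(I+3\,\mathbf 1\mathbf 1^T)/16$. Both matrices therefore have rank $K$.

### 6.3. Construction and Proof

Take $\Omega$ from Lemma 4 containing all points $q+(\theta_i-\theta_j,0)$ with $q\in P$ and $0\le i,j\le K$. The graph $G_K$ and a placement $X^*$ are built in four stages.

1. **Hubs.** Place one node at each point of $\Omega$, with no edges between them.
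2. **Twins.** For each ordered pair $(v,\bar v)$ of distinct hubs, place a *twin of $v$* at $x^{(v)}$ and join it to $\bar v$.
3. **Links.** For each twin $t$ of a hub $v$ and each $q\in P$, place a node at $q$ and join it to $v$ and $t$.
4. **Locks.** For each link $w$, each $j\in\{0,\dots,K\}$ and each $s\in\{-1,1\}$, place a node $c$ at $(\theta_j-u^{(w)},\,z^{(w)}-s\mathbf 1)$. Join it to $v_0,\dots,v_K$, where $v_j=w$ and, for $i\neq j$, $v_i$ is the hub at $x^{(w)}+(\theta_i-\theta_j,0)$.

The graph is simple and connected. Each node has at most $K+1$ earlier neighbours and the minimum degree is $K+1$, so $\kappa(G_K)=K+1$.

*Proof of Theorem 3(b).* For a lock $c$ we have $u^{(c)}+u^{(v_i)}=\theta_i$ and $z^{(v_i)}-z^{(c)}=s\mathbf 1$. Writing $S_i,S'_i$ for rows, the derivative of $f^{(cv_i)}$ in a direction $\xi$ is

$$S_i\cdot(\dot z^{(v_i)}-\dot z^{(c)})+s\,S'_i\cdot(\dot u^{(v_i)}+\dot u^{(c)}).\tag{7}$$

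*Step 1: the hubs and twins are rigid.* Let $G^-$ be the graph without the locks, let $J^-$ be its Jacobian at $X^*$, and let $\xi\in\ker J^-$. Consider a twin $t$ of $v$. Subtracting the two equations (4) at its link placed at $q$ gives

$$g(x^{(v)},q)\cdot(\xi^{(t)}-\xi^{(v)})=0.$$

Lemma 3 yields $\xi^{(t)}=\xi^{(v)}$. The edges added in stage 2 now impose Eq. (4) on every pair of hubs. By Lemma 4, $\xi$ is a translation on the hubs and twins.

*Step 2: there is a non-zero $\mu$ with $J^T\mu=0$.* On the edges of each lock, set $\mu^{(cv_i)}=s\lambda_i$. By Eqs. (6) and (7), these edges contribute zero to $J^T\mu$ at $c$, and $(\lambda_iS_i',\,s\lambda_iS_i)$ at $v_i$. Summing over both signs $s$ cancels the $z$-components. The total at a link is then $(2\sum_j\lambda_jS'_j,0)=0$.

The total contribution $b$ of all lock edges is thus supported on the $u$-coordinates of the hubs. By Step 1 it is orthogonal to $\ker J^-$, so it lies in the range of $(J^-)^T$. Choose $\mu$ on the edges of $G^-$ to cancel $b$.

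*Step 3: $Q_\mu$ is positive on every flex that is not a translation.* Let $\xi\in\ker J$. Translations lie in the kernels of $J$ and $Q_\mu$, so by Step 1 we may assume that $\xi$ vanishes on the hubs and twins. For the lock indexed by $(w,j,s)$, sum the vanishing expressions (7) with weights $\lambda_i$. By Eq. (6),

$$\lambda_j\big(S_j\cdot\dot z^{(w)}+s\,S'_j\cdot\dot u^{(w)}\big)=0.$$

This holds for both signs and all $j$. Hence $S\dot z^{(w)}=S'\dot u^{(w)}=0$, and $\xi^{(w)}=0$ for every link.

Only the locks can therefore move, and they are pairwise non-adjacent. Writing $s_c$ for the sign of lock $c$, Eq. (6) gives

$$\xi^TQ_\mu\xi=\sum_c\sum_{i,k}s_c\lambda_i\Big[s_cS''_{ik}(\dot u_k^{(c)})^2-2S'_{ik}\dot u_k^{(c)}\dot z_k^{(c)}\Big]=h\sum_c\|\dot u^{(c)}\|^2.$$

Eq. (7) also gives $S\dot z^{(c)}=s_cS'\dot u^{(c)}$. Since $S$ has rank $K$, the last sum is positive unless $\xi=0$.

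*Step 4: choosing the flow.* The function $y\mapsto\ell'(y,f)$ is continuous and changes sign at $y=f$. For small $\epsilon>0$ we can therefore choose a flow $y_\epsilon$ with

$$\ell'\big(y_\epsilon^{(e)},f^{(e)}(X^*)\big)=\epsilon\mu^{(e)}\quad\text{for all }e,$$

such that $y_\epsilon\to f(X^*)$ as $\epsilon\to0$. By Eq. (2) and Step 2, $X^*$ is a critical point of positive loss. Its Hessian satisfies $\nabla^2L\succeq\delta J^TJ+\epsilon Q_\mu$ for some $\delta>0$ independent of $\epsilon$.

Let $W$ be the orthogonal complement of the translations. On the unit sphere of $W$, Step 3 makes $Q_\mu$ positive in a neighbourhood of $\ker J$. Outside that neighbourhood, $\|J\xi\|$ is bounded away from zero. The Hessian is thus positive definite on $W$ for small $\epsilon$. Fix such an $\epsilon$.

*Step 5: perturbing the flow.* Choose a closed ball in $X^*+W$, centred at $X^*$, on which $L>0$ and the Hessian is positive definite on $W$. The loss is strictly larger on the boundary than at the centre. By continuity and compactness, these three properties persist for all flows near $y_\epsilon$.

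For each such flow, the loss on the ball has a non-degenerate interior minimum of positive value. Translation invariance makes it a local minimum in the full parameter space. The dynamics $\dot X=-\nabla L$ preserve each slice parallel to $W$ and are the same on all slices, so the translates of the minimum attract an open set. □

*Proof of Theorem 3(a).* We use a new placement in dimension $r=\lceil(K+1)/2\rceil$, which satisfies $2\le r\le K$. Let

$$M=\{x\in\mathbb R^{2r}:\phi(0,x)=0\},\qquad\psi(x)=g(0,x)=\big((\sigma'(u_k)z_k)_k,\ (-\sigma(u_k))_k\big).$$

Solving for $z_1$ parametrises $M$ analytically by $\mathbb R^{2r-1}$.

The set $\psi(M)$ spans $\mathbb R^{2r}$. Indeed, the images of points with $z=0$ span the second block. For fixed $u$, the first block fills the hyperplane $\{p:\sum_kp_k/(1-\sigma(u_k))=0\}$. This hyperplane varies with $u$ because $r\ge2$.

By analyticity, the preimage under $\psi$ of any proper subspace is null in $M$. We can thus place the hubs on $M$, one at a time, so that any $2r$ or fewer of the vectors $\psi(0)$ and $\psi(x^{(v)})$, for hubs $v$, are independent. Place every other node at the origin. No two hubs are adjacent, so $f=0$.

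Each non-hub has at most $K+1\le2r$ earlier neighbours, and at most one of them is a non-hub. Grouping the edges by their later endpoint therefore makes $J$ block triangular, with diagonal blocks of full row rank. Hence the image of $f$ contains a neighbourhood of zero. Scaling the potentials shows that the image is all of $\mathbb R^E$. Adding coordinates with zero potentials gives exact fits in dimension $K$. □

## 7. Spurious Minima for Exceptional Flows

The restriction to almost every flow in Theorem 2 cannot be removed by replacing $\kappa(G)$ with any function of it.

**Theorem 4.** *For every $K\ge2$ there is a planar graph with $4K+5$ nodes, degeneracy two and maximum degree $4K+4$, and a flow on it, for which the loss in dimension $K$ has a spurious local minimum.*

*Proof.* Place a triangle on nodes $1,2,3$ at the origin. For each $i\in\{1,2\}$ and $q\in P$, place a node $w_{i,q}$ at $q$ and join it to $i$ and $3$. This graph has the stated properties. Call the placement $X^*$. Set $y^{(12)}=y^{(23)}=y^{(31)}=\epsilon>0$, and $y=f(X^*)$ on all other edges. Then $L(X^*)=3\ell(\epsilon,0)>0$, while Lemma 2 provides an exact fit.

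For $X$ near $X^*$, put $d=\|x^{(1)}-x^{(3)}\|+\|x^{(2)}-x^{(3)}\|$. The two edges at $w=w_{i,q}$ have the same target. Their loss is therefore at least a positive constant times $(f^{(iw)}-f^{(3w)})^2$. As $X\to X^*$,

$$f^{(iw)}-f^{(3w)}=\big(g(0,q)+o(1)\big)\cdot(x^{(i)}-x^{(3)}).$$

By Lemma 3, the edges outside the triangle contribute at least $c_1d^2$ on a neighbourhood of $X^*$. Neither $c_1>0$ nor the neighbourhood depends on $\epsilon$.

For each $k$, the three potential differences around the triangle are $O(d)$ and sum to zero, and the three gates differ by $O(d)$. Hence $|f^{(12)}+f^{(23)}+f^{(31)}|\le c_2d^2$. For small $\epsilon$, the function $\ell(\epsilon,\cdot)$ is convex near zero and lies above its tangent there. Near $X^*$ we obtain

$$L(X)\ge3\ell(\epsilon,0)+\big(c_1-c_2|\ell'(\epsilon,0)|\big)d^2.$$

Since $\ell'(\epsilon,0)\to0$, the point $X^*$ is a local minimum for small $\epsilon$. □

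## 8. Conclusions

We have studied the unregularised loss of the gated gradient model with logistic gates. Over all graphs of degeneracy at most $d$, where $d\ge3$, spurious minima are absent for almost every flow when $K\ge d$. For each $2\le K<d$, they occur for an open set of exactly representable flows on some such graph. When every flow must be covered, the worst-case dimension is instead of the order of the maximum degree.

The sharpness result concerns the class of graphs with a given degeneracy, and the exact threshold for an individual graph remains open. Theorem 2 gives a descending path to an exact fit from every point, but it does not show that gradient trajectories stay bounded or that they converge quickly. It would also be useful to find a regulariser that limits the memorisation of edges outside the core without creating new spurious minima.
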